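\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\numberwithin{equation}{section}
\newcommand{\bE}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\cI}{\mathcal I}
\newcommand{\cD}{\mathcal D}
\newcommand{\cR}{\mathcal R}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{On the two-level correlation function of Gaussian band matrices of fixed width, Mott's logarithm, and an application to the form factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
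We consider real symmetric and complex Hermitian Gaussian band matrices, with flat or block tridiagonal variance profile, when the width $W$ is fixed and the size tends to infinity. For every $W$ we compute their two-level correlation function exactly, in terms of $W$-fold integrals. At every energy $E$ we prove that it behaves like $-2\rho(E)^2\xi(E)\log(1/|\omega|)$ at small level separation $\omega$, where $\rho$ is the density of states and $\xi$ is the inverse of the smallest Lyapunov exponent per site. This is the level repulsion predicted by Mott's resonance argument, with its constant. The results hold for a family of band matrices that extends the Gaussian $\alpha$-ensemble. In its weak disorder limit, after averaging over the energy, we obtain the whole crossover function. As an application we find the $1/t$ law by which the spectral form factor of an energy window reaches its plateau.
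\end{abstract}

\section{Introduction}

The subject of this paper is the correlation between eigenvalues of the Hermitian band matrices in Table~\ref{tab}. The entries lie in $\F=\R$ if $\beta=1$ and in $\F=\mathbb C$ if $\beta=2$, and they are independent up to symmetry. The diagonal entries are $\mathcal N(0,1)$. A \emph{standard} entry has density proportional to $e^{-|x|^2}$ on $\F$, and $\chi_{2\alpha}/\sqrt2$ has density $2x^{2\alpha-1}e^{-x^2}/\Gamma(\alpha)$ on $\R^+$. All other entries above the diagonal vanish.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|}
\hline
Gaussian band matrix & $H_{ij}$ standard for $0<j-i\le W$\\ \hline
Gaussian block band matrix & $H_{ij}$ standard for $i<j$ with $\lceil j/W\rceil-\lceil i/W\rceil\le1$\\ \hline
Band $\alpha$-ensemble & $H_{ij}$ standard for $0<j-i<W$,\\
& $H_{j,j+W}\sim\chi_{2\alpha_j}/\sqrt2$, where $\alpha_{j+W}=\alpha_j>0$\\ \hline
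\end{tabular}
\caption{The ensembles.}\label{tab}
\end{table}

We write $H_N$ for the restriction to $\{1,\dots,N\}$, with $N$ a multiple of $W$. Up to unitary conjugation, the first two ensembles are the cases $\alpha_j=\beta/2$ and $\alpha_j=\beta j/2$, $1\le j\le W$, of the third. For the first, remove the phases of the outer diagonal. For the second, make the off-diagonal blocks lower triangular one at a time, starting from the last. We therefore work with the third. For $W=1$ it is the Gaussian $\alpha$-ensemble of Mazzuca \cite{Maz}, who computed its density of states and obtained Gaussian fluctuations with an unspecified variance.

We fix some terminology before giving the result. Covariances are bilinear, $\Cov(X,Y)=\bE XY-\bE X\,\bE Y$. The \emph{density of states} $\rho$ and the \emph{two-level correlation function} $R$ are defined by $N^{-1}\bE\Tr f(H_N)\to\int f\rho$ and
\begin{equation}\label{defR}
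\lim_{N\to\infty}\frac1N\Cov\big(\Tr f(H_N),\Tr g(H_N)\big)=\int fg\rho\,dx+\iint f(x)g(y)R(x,y)\,dx\,dy .
\end{equation}
A Poisson spectrum would have $R=0$.

Cut $H$ into $W\times W$ blocks. The diagonal blocks $A_n$ have density proportional to $e^{-\Tr A^2/2}$, and the block $B_n$ in position $(n,n+1)$ is lower triangular. With $\varphi_n=B_n\psi_{n+1}$, the equation $H\psi=z\psi$ reads
\begin{equation}\label{transfer}
\psi_{n+1}=B_n^{-1}\varphi_n,\qquad \varphi_{n+1}=(z-A_{n+1})\psi_{n+1}-B_n^*\psi_n .
\end{equation}
For $z=E\in\R$ this preserves the form $\psi^*\varphi-\varphi^*\psi$, so its Lyapunov exponents are $\pm\gamma_1,\dots,\pm\gamma_W$ with $\gamma_1\ge\dots\ge\gamma_W\ge0$. The \emph{localization length} is $\xi(E)=W/\gamma_W(E)$.

For a positive matrix $U=T^*T$, with $T$ lower triangular and $T_{jj}>0$, put
\[
\Delta_\alpha(U)=\prod_{j=1}^WT_{jj}^{\,2\alpha_j-2-\beta(j-1)},\qquad \Omega_\alpha(u)=\int\Delta_\alpha\big(O\diag(u)O^*\big)\,dO ,
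\]
where $dO$ is the Haar probability on the orthogonal ($\beta=1$) or unitary ($\beta=2$) group. For the block band matrix this is simply $\Omega_\alpha(u)=\prod_iu_i^{\beta/2-1}$. On $1>u_1>\dots>u_W>0$ consider the weight
\begin{equation}\label{weight}
w(u;z_1,z_2)=\Omega_\alpha(u)\prod_{i<j}\frac{(u_i-u_j)^\beta}{(1-u_iu_j)^{\beta/2}}\prod_{i=1}^W\frac1{\sqrt{1-u_i^2}}\exp\left(\frac{(z_1^2+z_2^2)u_i^2-2z_1z_2u_i}{2(1-u_i^2)}\right).
\end{equation}
Let $\cI[F]=\int Fw\,du$ and $\langle F\rangle=\cI[F]/\cI[1]$, and set
\begin{equation}\label{defC}
\ell=\sum_i\log u_i,\qquad J_\mp=-\sum_i\log(1\mp u_i),\qquad C_\mp(z_1,z_2)=\langle\ell J_\mp\rangle-\langle\ell\rangle\langle J_\mp\rangle .
\end{equation}
For $z_2=\bar z_1$ the weight is positive, and $C_\mp$ is a covariance in a gas of $W$ particles. For the other points with $\Im z_1>0>\Im z_2$, the integrals are continued analytically by bending the contour near $u=1$, see Appendix~\ref{app}.

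\begin{theorem}\label{main}
Fix $\beta\in\{1,2\}$, $W\ge1$ and $\alpha_1,\dots,\alpha_W>0$.
\begin{enumerate}
\item[(i)] For $\Im z_1>0>\Im z_2$ one has $\cI[1]\ne0$ and
\begin{equation}\label{maincov}
\lim_{N\to\infty}\frac WN\Cov\big(\log\det(z_1-H_N),\,\log\det(z_2\mp H_N)\big)=C_\mp(z_1,z_2).
\end{equation}
\item[(ii)] Formula \eqref{defR} holds for all $f,g\in C_c^\infty(\R)$. The function $R$ is locally integrable and is real analytic for $x\ne y$, where
\begin{equation}\label{mainR}
R(x,y)=\frac1{2\pi^2W}\lim_{\varepsilon\downarrow0}\Re\,\partial_x\partial_y\Big[C_-(x+i\varepsilon,y-i\varepsilon)-C_+(x+i\varepsilon,-y-i\varepsilon)\Big].
\end{equation}
\item[(iii)] For every $E\in\R$, the numbers $\rho(E)$ and $\xi(E)$ are positive and finite, and
\begin{equation}\label{mott}
R\Big(E+\frac\omega2,E-\frac\omega2\Big)=-2\rho(E)^2\,\xi(E)\log\frac1{|\omega|}+R_0(E)+O(|\omega|^{2/3})\qquad\text{as }\omega\to0 .
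\end{equation}
Here $R_0$ is smooth, the $\omega$-derivative of the error is $O(|\omega|^{-1/3})$, and both bounds are locally uniform in $E$.
\end{enumerate}
\end{theorem}

Expanding \eqref{maincov} at infinity gives the limiting covariances of all traces of polynomials.

Formula \eqref{mott} is what Mott's picture of resonant pairs predicts \cite{Mott,SI}. Two states localized at distance $L$ split by about $e^{-L/\xi}$. Two levels at separation $\omega$ must therefore be at least $\xi\log(1/|\omega|)$ apart in space, on either side. In the physics literature, level correlations in the localized phase were studied for one channel at weak disorder \cite{GDP} and, through the sigma model, for thick wires \cite{AF,Mic}. For the Anderson model, Mott's argument has been made into a rigorous upper bound on the ac conductivity \cite{KLM}.

For band matrices, localization on the scale $W^2$ was proved by Drogin \cite{Dro}, and delocalization below that scale by Yau and Yin \cite{YY}. Fan and Zou \cite{FZ} proved Poisson statistics on the scale $1/N$. The covariance of linear statistics of wide band matrices was computed by Erd\H os and Knowles \cite{EK} on energy scales where the motion is diffusive, and there it follows the Altshuler--Shklovskii law. We know of no earlier proof of \eqref{mott}, and no exact formula for $R$, for any $W\ge2$.

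For $W=1$ the covariance is known in other forms, through the Toda lattice and the high temperature $\beta$-ensembles \cite{Spo1,MM,NTT}, and the logarithm can be read off from Spohn's dressing formula. That route uses the joint law of the eigenvalues of a tridiagonal matrix, which is not available for $W\ge2$.

The closest work on several channels concerns the continuous Schr\"odinger operator with matrix white noise. Fyodorov and Le Doussal \cite{FLD} and Fyodorov \cite{Fyo} found its stationary Riccati law and its density of states. Grabsch \cite{Gra} found its Lyapunov spectrum and a relation between the smallest exponent and the density of states. Those quantities involve one energy at a time. The real-energy case of our Lemma~\ref{stat}, and Lemma~\ref{lyap}, are lattice counterparts of these results. We use them only to identify the constant in \eqref{mott}.

Our strategy has two steps. We first find the full law of the half-line Green function at a \emph{complex} energy. We then use this law to collapse the infinite sum of correlations that defines \eqref{maincov} to a single covariance. The first step is modelled on the double commutation method \cite{GT}. The second was suggested by the symmetry of charge--current susceptibilities in the Toda lattice \cite{Spo2}.

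In Section~\ref{sec:limit} we send all the $\alpha_j$ to infinity. After averaging over the energy, $R$ converges to a function expressed through the Laguerre $\beta$-ensemble. For $\beta=2$, letting $W\to\infty$ afterwards gives a Bessel function crossover of the form predicted in \cite{Mic}. We do not treat the limit $W\to\infty$ for the first two rows of Table~\ref{tab}. Section~\ref{sec:form} contains the application to the form factor.

\section{Preliminary results}

We write $\alpha+\delta$ for $(\alpha_1+\delta,\dots,\alpha_W+\delta)$ and $\partial_\alpha$ for the derivative in $\delta$. Note that $\Delta_{\alpha+\delta}(U)=\Delta_\alpha(U)\det U^\delta$, so $C_\mp=\partial_\alpha\langle J_\mp\rangle$. For matrices, $\Re X=(X+X^*)/2$ and $\Im X=(X-X^*)/2i$. When $\beta=1$, the complex matrices $X$ below are symmetric. Constants may depend on $\beta,W,\alpha$.

Put $d=1+\beta(W-1)/2$. The matrix $S=B_n^*B_n$ has density proportional to $\Delta_\alpha(S)e^{-\Tr S}$, see \cite{FK}. If $T$ is lower triangular with positive diagonal, then $\Delta_\alpha(T^*UT)=\Delta_\alpha(U)\Delta_\alpha(T^*T)$, and $U\mapsto T^*UT$ has Jacobian $\det(T^*T)^d$. Hence
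\begin{equation}\label{gind}
\int_{S>0}\Delta_\alpha(S)e^{-\Tr SU^{-1}}dS=\Delta_\alpha(U)\det U^{d}\int_{S>0}\Delta_\alpha(S)e^{-\Tr S}dS .
\end{equation}
The Poincar\'e inequalities of the Gaussian and gamma laws \cite{BGL}, and the expansion of a trace in paths, give
\begin{equation}\label{poinc}
\bE\big|\Tr f(H_N)-\bE\Tr f(H_N)\big|^2\le C\,\bE\Tr|f'|^2(H_N),\qquad \bE\Tr H_N^{2n}\le NC^nn!\,.
\end{equation}
The first constant does not depend on $\alpha$.

Let $z=E+i\eta$ with $\eta>0$. Block Gaussian elimination in $z-H$ produces the pivots
\begin{equation}\label{ricc}
X_{n+1}=z-A_{n+1}-B_n^*X_n^{-1}B_n .
\end{equation}

\begin{lemma}\label{local}
(a) The recursion \eqref{ricc} has a stationary solution $X_n(z)$ with $\Im X_n\ge\eta$. The solution started at time $-m$ from any $X$ with $\Im X\ge\eta/2$ converges at time $0$ to $X_0(z)$, in every $L^p$ and exponentially in $m$. In particular the stationary law is unique.

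(b) Put $L_n(z)=\log\det X_n(z)$ and $L_n(\bar z)=\overline{L_n(z)}$. Then $\bE L_0(z)=W\int\log(z-x)\rho(x)dx$. For non-real $z_1,z_2$,
\[
\cD(z_1,z_2):=\lim_{N\to\infty}\frac WN\Cov\big(\log\det(z_1-H_N),\log\det(z_2-H_N)\big)=\sum_{k\in\mathbb Z}\Cov\big(L_k(z_1),L_0(z_2)\big),
\]
and the convergence is locally uniform.

(c) For some $\varepsilon>0$, the Stieltjes transform of the density of states and the function $h(z)=\bE\Tr X_0(z)-Wz$ extend holomorphically to $\Im z>-\varepsilon$. Likewise $\partial_1\partial_2\cD$ extends from $\Im z_1,\Im z_2>0$ to $\Im z_1,\Im z_2>-\varepsilon$. In particular $\rho$ exists and is real analytic.
\end{lemma}

\begin{proof}
We use a Combes--Thomas bound. Let $0<\varepsilon\le1$. Let $G$ be the inverse of $z-H$ on an interval of blocks, where we allow any diagonal blocks with imaginary part at least $\varepsilon$. Define $\theta_j>0$ by $\|B_j\|\sinh\theta_j=\varepsilon/4$, and conjugate by scalar weights with ratio $e^{\pm\theta_j}$ across the bond $j$. The imaginary part changes by at most $\varepsilon/2$, so
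\[
\|G_{mn}\|,\ \|G_{nm}\|\le\frac2\varepsilon\prod_{m\le j<n}e^{-\theta_j}.
\]
The $\theta_j$ are i.i.d.\ and $\bE e^{-\theta_j}\le1-c\varepsilon$. By the resolvent identity, cutting a bond at distance $n$ from the block $0$ changes $G_{00}$ by at most $C_{\varepsilon,p}e^{-c_p\varepsilon n}$ in $L^p$, with $c_p$ independent of $\varepsilon$.

The inverse of a pivot is the last diagonal block of such a $G$, which gives (a). The determinant of $z-H_N$ is the product of the determinants of its pivots, and $\log\det$ is Lipschitz on $\{\Im X\ge\varepsilon\}$. Thus $L_n$ is approximated exponentially well by functions of finitely many independent blocks, which gives (b).

For (c), write $\Tr G_{kk}=\sum_{n\ge0}F_{k,n}$ on the whole line. Here $F_{k,n}$ is the increment obtained when the interval grows to $[k-n,k+n]$. Then
\[
\partial_1\partial_2\cD=\sum_{k,m,n}\Cov\big(F_{k,n}(z_1),F_{0,m}(z_2)\big),
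\]
and only $|k|\le m+n$ contributes. Each term involves at most $2(m+n+1)$ blocks $A_j$, through $z_1-A_j$ and $z_2-A_j$. Shift their contours of integration by $A_j\to A_j-2i\varepsilon$. This replaces $z_i$ by $z_i+2i\varepsilon$, and inserts a factor of modulus $e^{2W\varepsilon^2}$ for each block. The term therefore extends to $\Im z_i>-\varepsilon$, where it is bounded by $C_\varepsilon e^{(C\varepsilon^2-c\varepsilon)(m+n)}$. For small $\varepsilon$ the series converges. The same argument applies to $\bE\Tr G_{00}$ and to $h=-\bE\Tr B_0^*X_0^{-1}B_0$.
\end{proof}

The next lemma says how \emph{holomorphic} observables respond to a change of $\alpha$.

\begin{lemma}\label{holo}
Let $f$ be bounded and holomorphic on $\{\Im X>\eta/2\}$, and let $\delta\ge0$. Then
\[
\bE_\alpha\big[f(X_0)e^{-\delta L_0}\big]=\bE_\alpha\big[e^{-\delta L_0}\big]\,\bE_{\alpha+\delta}f(X_0).
\]
\end{lemma}

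\begin{proof}
Use the variable $V=-iX$, and let $d_k(V)$ be the ratio of its leading minors of orders $k$ and $k-1$. Then $\Re d_k>\eta/2$. Put $\sigma_k=\alpha_k+\beta(W-k)/2$ and
\[
\Lambda_\alpha(f)=\bE\Big[f(V)\prod_{k=1}^Wd_k(V)^{-\sigma_k}\Big],\qquad V=-i(z-A_0).
\]
One step of \eqref{ricc} is a composition of $W$ elementary steps. Each of them borders $V$ by the next row and column of $-i(z-H)$, and then takes the Schur complement $V'$ of the first entry. The corresponding transition operators preserve bounded holomorphic functions.

Starting from $V=-i(z-A_0)$, the first step gives $V'=\hat V+vv^*/y$. Here $y=V_{11}$, the matrix $\hat V=-i(z-\hat A)$ is a copy of $V$, and $v$ has $W-1$ standard coordinates and last coordinate $\chi_{2\alpha_1}/\sqrt2$. These three are independent. Moreover $d_1(V)=y$ and $d_{k+1}(V)=d_k(V')$. Put $g=f\prod_{k<W}d_k^{-\sigma_{k+1}}$, and write the law of $v$ as $e^{-|v|^2}\nu(dv)$. Then
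\[
y^{-\sigma_1}\bE_v\,g(\hat V+vv^*/y)=\int e^{-y|v|^2}g(\hat V+vv^*)\,\nu(dv).
\]
This follows by scaling when $y>0$, and by analyticity when $\Re y>0$.

Now $\bE e^{-y|v|^2}=e^{iz|v|^2-|v|^4/2}$, and a shift of contour gives $\bE g(\hat V+vv^*)=\bE[g(\hat V)e^{-iv^*\hat Av+|v|^4/2}]$. The quartic terms cancel, so
\[
\bE\big[y^{-\sigma_1}g(V')\big]=\bE\Big[g(\hat V)\int e^{-v^*\hat Vv}\nu(dv)\Big]=\bE\Big[g(\hat V)\,d_W(\hat V)^{-\alpha_1}\prod_{k<W}d_k(\hat V)^{-\beta/2}\Big].
\]
The right side is $\Lambda_{(\alpha_2,\dots,\alpha_W,\alpha_1)}(f)$. After $W$ steps we see that $\Lambda_\alpha$ is invariant under \eqref{ricc}. Lemma~\ref{local}(a) then gives $\Lambda_\alpha(f)=\Lambda_\alpha(1)\,\bE_\alpha f$.

The functional $\Lambda_\alpha$ is not zero, since its value on $\prod_k(d_k/(1+\varepsilon d_k))^{\sigma_k}$ tends to $1$ as $\varepsilon\downarrow0$. Hence $\Lambda_\alpha(1)\ne0$. The claim follows from $\Lambda_{\alpha+\delta}(f)=\Lambda_\alpha(f\det V^{-\delta})$.
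\end{proof}

Finally we collect the properties of the integrals $\cI[F]$, which are proved in Appendix~\ref{app}. Write $z_1=E+i\eta$ and $z_2=E-i\eta$, now with complex $E$ and $\eta$. The exponent in \eqref{weight} is
\begin{equation}\label{expo}
-E^2\frac{u_i}{1+u_i}-\eta^2\frac{u_i}{1-u_i}.
\end{equation}
At $\eta=0$ define
\[
Z_0=\cI[1],\qquad Z_1=\int\lim_{u_1\to1}\big(\sqrt{1-u_1}\;w\big)\,du_2\cdots du_W,\qquad \mu=\frac{Z_1}{\sqrt\pi\,Z_0}.
\]

\begin{lemma}\label{ints}
Let $F$ be one of $1,\ell,J_\mp,\ell J_\mp$, and let the parameter be $\alpha+\delta$ with $\delta$ complex and small.

(a) $\cI[F]$ converges absolutely for $\Re\eta^2\ge0$. It continues holomorphically in $(E,\eta,\delta)$ to $E\in\mathbb C$, $\eta\ne0$, $|\arg\eta|<3\pi/4$. The integral $Z_1$ converges absolutely.

(b) As $\eta\to0$ with $|\arg\eta|\le2\pi/3$, locally uniformly in $(E,\delta)$,
\begin{align*}
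\cI[1]&=Z_0-2\sqrt\pi Z_1\eta+c_1\eta^2+O(|\eta|^{8/3}),\\
\cI[J_-]&=c_2+4\sqrt\pi Z_1\eta\log\eta+c_3\eta+c_4\eta^2+O(|\eta|^{8/3}),
\end{align*}
with coefficients holomorphic in $(E,\delta)$.

(c) There is $\vartheta>0$ such that, for real $\theta$ close to $1$, the function $r\mapsto\cI[F](ir,-i\theta r)$ is bounded in $|\arg r|\le\pi/4+\vartheta$.
\end{lemma}

\section{Proof of the main result}

We follow $k$ solutions of \eqref{transfer}, normalized by their accumulated Gram matrix. Two cases are allowed: $\eta\ne0$ and $k=W$, or $\eta=0$ and $1\le k\le W$. A \emph{state} is a pair $(a,\varphi)$ of $W\times k$ matrices, up to a common unitary factor on the right, such that
\[
P=aa^*\text{ has rank }k,\qquad \varphi=Xa,\qquad X=Y+i\eta P^{-1},
\]
with $P$ and $Y$ Hermitian over $\F$. For $\eta=0$ the last term is absent, and only the restriction of $Y$ to the range of $P$ matters. Let $p_1,\dots,p_k$ be the nonzero eigenvalues of $P$ and let $O$ be its eigenbasis. We use the reference measure
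\[
dm=\prod_ip_i^{\beta(W-k)}\prod_{i<j}|p_i-p_j|^\beta\,dp\,dO\,dY ,
\]
where $dY$ is Lebesgue measure on the entries $Y_{ij}$ with $\min(i,j)\le k$ in that basis. For $\eta\ne0$ this is a multiple of $dP\,dY$, the M\"obius invariant measure of the matrix half-plane \cite{FK}. For $\eta=0$, the singular value decomposition of $a$ shows that it is a multiple of $\delta(a^*\varphi-\varphi^*a)\,da\,d\varphi$.

One step of the dynamics is
\begin{equation}\label{step}
c=B^{-1}\varphi,\qquad \chi=B^*a,\qquad (a',\varphi')=\big(c,\ (z-A)c-\chi\big)\,(1+c^*c)^{-1/2}.
\end{equation}
For $k=W$ it acts on $X$ by \eqref{ricc}. Put $U=1-P$ and $K=a^*\varphi$, and define
\begin{equation}\label{pi}
d\pi_z=\mathbf 1_{U>0}\,\Delta_\alpha(U)\exp\Big(-\Tr\varphi^*\varphi+\tfrac12\Tr(\Re K)^2+E\Tr\Re K\Big)\,dm .
\end{equation}

\begin{lemma}\label{stat}
The measure $\pi_z$ is invariant under \eqref{step}. Moreover, with $U'=1-a'a'^*$ and $\tilde\varphi=U'^{-1/2}\chi$, the pair $(a',\tilde\varphi)$ is distributed according to $\pi_{\bar z}$, and $a'^*\tilde\varphi=K^*$.
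\end{lemma}

\begin{proof}
For fixed $B$, the map $(a,\varphi)\mapsto(c,\chi)$ changes $\eta$ into $-\eta$, and $c^*\chi=K^*$. It preserves $m$. Indeed, for $\eta\ne0$ it is the M\"obius map $X\mapsto B^*X^{-1}B$, and for $\eta=0$ it has Jacobian one and changes the sign of the constraint.

Now fix $(c,\chi)$, which fixes $K$, and integrate over $S=B^*B$. We have
\[
U'=(1+cc^*)^{-1},\qquad \Tr S+\Tr\varphi^*\varphi=\Tr SU'^{-1},\qquad \Delta_\alpha(S)\Delta_\alpha(U)=\Delta_\alpha(B^*UB)=\Delta_\alpha(S-\chi\chi^*).
\]
The condition $U>0$ means $S>\chi\chi^*$. Translating $S$ by $\chi\chi^*$ and using \eqref{gind}, we find that the density of $(c,\chi)$ is
\[
\Delta_\alpha(U')\det U'^{\,d}\exp\Big(-\Tr\tilde\varphi^*\tilde\varphi+\tfrac12\Tr(\Re K)^2+E\Tr\Re K\Big).
\]

Change variables to $(a',\tilde\varphi)=(U'^{1/2}c,U'^{-1/2}\chi)$, so that $a'^*\tilde\varphi=K^*$. Let $(p,O,\tilde Y)$ be the coordinates of this pair, and put $u_i=1-p_i$. The coordinates of $(c,\chi)$ are then $(p_i/u_i,\,O,\,U'^{1/2}\tilde YU'^{1/2})$. The eigenvalues contribute the Jacobian $\prod_iu_i^{-\beta(W-k)-\beta(k-1)-2}=\det U'^{-2d}$, and $\tilde Y$ contributes $\det U'^{\,d}$. All powers of $\det U'$ cancel, which proves the second assertion.

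In the coordinates $(P,Y)$, the exponent in \eqref{pi} equals
\begin{equation}\label{gauss}
-\frac12\sum_{i,j}(1-u_iu_j)|Y_{ij}|^2+E\sum_i(1-u_i)Y_{ii}-\eta^2\Tr P^{-1},
\end{equation}
where $u_i=1$ for $i>k$. This is even in $\eta$, so $(U',\tilde Y)$ is distributed as $(U,Y)$. Given $U$, the entries of $Y$ are independent Gaussians. The mean of $Y_{ii}$ is $E/(1+u_i)$, and the variance of $Y_{ij}$ is that of $A_{ij}$ divided by $1-u_iu_j$. By \eqref{step},
\[
Y'=E-A-U'^{1/2}\,\tilde Y\,U'^{1/2},
\]
with $A$ independent of $(U',\tilde Y)$. This preserves the conditional Gaussian law, because
\[
E-\frac{u_iE}{1+u_i}=\frac E{1+u_i},\qquad 1+\frac{u_iu_j}{1-u_iu_j}=\frac1{1-u_iu_j}.\qedhere
\]
\end{proof}

Integrate \eqref{gauss} over $Y$ and compare with \eqref{expo}. Up to factors independent of $u$ and $\alpha$, the eigenvalues of $U$ have weight $w(u;z,\bar z)$ when $k=W$. When $k=W-1$ and $\eta=0$, their weight is the integrand of $Z_1$. In these cases $\pi_z$ is finite by Lemma~\ref{ints}, and we normalize it.

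\begin{corollary}\label{law}
For $\eta>0$ the law of $X_0(z)$ is $\pi_z$. In particular the eigenvalues of $U_0=1-\eta(\Im X_0)^{-1}$ have density proportional to $w(u;z,\bar z)$. Moreover $\cI[1]\ne0$ whenever $\Im z_1\ge0\ge\Im z_2$ and $z_1\ne z_2$.
\end{corollary}

\begin{proof}
The first claims follow from the uniqueness in Lemma~\ref{local}(a). They give
\[
h(z)=-E\Big\langle\sum_i\frac{u_i}{1+u_i}\Big\rangle+i\eta\Big\langle\sum_i\frac{u_i}{1-u_i}\Big\rangle=\partial_z\log\cI[1](z,\bar z),
\]
by \eqref{expo}. So $\cI[1](z_1,z_2)=\exp\big(\mathfrak h(z_1)+\overline{\mathfrak h(\bar z_2)}\big)$ for a primitive $\mathfrak h$ of $h$, first for $z_2=\bar z_1$ and then by analyticity. By Lemma~\ref{local}(c), $\mathfrak h$ is finite up to the real axis.
\end{proof}

The next lemma is the central step.

\begin{lemma}\label{key}
For $\Im z>0$ one has $\cD(z,\bar z)=C_-(z,\bar z)$.
\end{lemma}

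\begin{proof}
In the stationary chain put
\[
\ell_n=\log\det U_n,\qquad J_n=-\log\det(1-U_n),\qquad b_n=\log\det B_n^*B_n .
\]
We must show that $\cD(z,\bar z)=\Cov(\ell_0,J_0)$. From \eqref{ricc} we get $\Im X_{n+1}-\eta=B_n^*X_n^{-1}(\Im X_n)(X_n^*)^{-1}B_n$. Taking determinants,
\begin{equation}\label{path}
b_n=L_n+\bar L_n+\ell_{n+1}+J_{n+1}-J_n .
\end{equation}
The variables $b_n,L_n,J_n$ have all moments, and hence so does $\ell_n$.

Replacing $\alpha$ by $\alpha+\delta$ tilts the law of $B_n$ by $e^{\delta b_n}$. By Corollary~\ref{law}, it tilts the law of $X_n$ by $e^{\delta\ell_n}$. We can compute $\partial_\alpha\bE L_0$ directly, or by starting the chain in equilibrium at time $-m$. Comparing the two,
\begin{equation}\label{id1}
\Cov(L_0,\ell_0)=\Cov\Big(L_0,\ \ell_{-m}+\sum_{n=-m}^{-1}b_n\Big).
\end{equation}
Next apply Lemma~\ref{holo} to $f(X)=\bE_\alpha[e^{-\varepsilon L_k}\mid X_0=X]$, with $k\ge0$ and $\varepsilon\ge0$. It gives
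\[
\frac{\bE\,e^{-\varepsilon L_k-\delta L_0}}{\bE\,e^{-\delta L_0}}=\frac{\bE\,e^{-\varepsilon L_k+\delta\ell_0}}{\bE\,e^{\delta\ell_0}}.
\]
The mixed derivative at $\varepsilon=\delta=0$ yields
\begin{equation}\label{id2}
\Cov(L_k,\,L_0+\ell_0)=0,\qquad k\ge0 .
\end{equation}

Summing \eqref{path},
\[
\sum_{n=-m}^{-1}\bar L_n=\Big(\ell_{-m}+\sum_{n=-m}^{-1}b_n-\ell_0\Big)-\sum_{n=-m}^{-1}(L_n+\ell_n)+J_{-m}-J_0 .
\]
By \eqref{id1} and \eqref{id2}, the first two terms are uncorrelated with $L_0$. Also $\Cov(L_0,J_{-m})\to0$ by Lemma~\ref{local}(a). Thus $\sum_{n<0}\Cov(L_0,\bar L_n)=-\Cov(L_0,J_0)$, and by stationarity the sum over $n>0$ is the complex conjugate. With $r=\Re L_0$,
\[
\cD(z,\bar z)=\Var r+\Var(\Im L_0)-2\Cov(r,J_0).
\]
The real part of \eqref{id2} for $k=0$ says that $\Var(\Im L_0)=\Var r+\Cov(r,\ell_0)$. Put $\kappa=r-J_0=\log|\det K|$, with $K$ taken at time $0$. Then
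\begin{equation}\label{almost}
\cD(z,\bar z)=\Cov(\kappa+J_0,\,2\kappa+\ell_0)=\Cov(\ell_0,J_0)+\Cov(\kappa,\,2\kappa+2J_0+\ell_0).
\end{equation}

By the second assertion of Lemma~\ref{stat}, $(\kappa,U_1)$ has the same law as $(\kappa,U_0)$. By \eqref{path}, $b_0=2\kappa+J_0+J_1+\ell_1$. The last term of \eqref{almost} is therefore $\Cov(\kappa,b_0)$. It vanishes because $B_0$ is independent of $X_0$.
\end{proof}

It remains to interpret the function $\mu$.

\begin{lemma}\label{lyap}
For every real $E$ one has $\partial_\alpha\mu=W\rho>0$ and $\xi=2\mu/\rho$.
\end{lemma}

\begin{proof}
The mean of \eqref{path} gives
\[
\partial_\alpha\log\cI[1](z,\bar z)=\bE\ell_0=\bE b_0-2W\int\log|z-x|\,\rho(x)dx .
\]
By Lemma~\ref{ints}(b), $\log\cI[1]=\log Z_0-2\pi\mu\eta+O(\eta^2)$, and this may be differentiated in $\delta$. The coefficients of $\eta$ give $\partial_\alpha\mu=W\rho$.

Now let $\eta=0$ and $k\in\{W-1,W\}$. Solve \eqref{transfer} from a state with law $\pi_E$, independent of the transfer matrices. Put $M_0=1$ and $M_n=M_{n-1}+\psi_n^*\psi_n$. Then $(\psi_n,\varphi_n)M_n^{-1/2}$ is the stationary chain \eqref{step}, and $\det M_n=\prod_{j=1}^n\det U_j^{-1}$. We claim that almost surely
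\begin{equation}\label{growth}
\frac1{2n}\log\det M_n\to\gamma_1+\dots+\gamma_k .
\end{equation}

By Oseledets' theorem, the initial $k$-plane has a basis whose $j$th vector grows at rate at most $\gamma_j$. Since $\gamma_j\ge0$, Hadamard's inequality gives the upper bound. For the lower bound we use
\[
\det M_{n+1}\ge(1+\|B_n\|^2)^{-k}\det(\psi_n^*\psi_n+\varphi_n^*\varphi_n).
\]
Given the transfer matrices, the $k$-vectors of less than maximal growth rate form a linear subspace. It does not contain all frames with $a^*\varphi$ Hermitian. Indeed, the Oseledets limit matrix is positive and preserves the form $\psi^*\varphi-\varphi^*\psi$, so its first $k$ eigenvectors can be chosen to be such a frame. The frames $(a,Ya)$ are dense among these, because $a+\varepsilon\varphi$ has rank $k$ for generic real $\varepsilon$. Hence the slow frames satisfy a nontrivial polynomial equation in $(a,Y)$, and they have $\pi_E$-measure zero. This proves \eqref{growth}.

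By the ergodic theorem, $\gamma_1+\dots+\gamma_k=-\frac12\bE\log\det U$. This equals $-\frac12\partial_\alpha\log Z_0$ for $k=W$, and $-\frac12\partial_\alpha\log Z_1$ for $k=W-1$ (trivially so if $W=1$). Subtracting,
\[
\gamma_W=\tfrac12\partial_\alpha\log\mu=\frac{W\rho}{2\mu}.
\]
Finally, for $k=W$ we have $M_n\ge M_{n-1}/\|U_n\|$ with $\|U_n\|<1$. So every solution in the plane grows at a positive rate. One of them has rate at most $\gamma_W$, so $\gamma_W>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
(i) By Corollary~\ref{law}, $\cI[1]\ne0$ and $C_\mp$ are holomorphic. Lemma~\ref{key} gives \eqref{maincov} with the upper sign for $z_2=\bar z_1$, and hence everywhere.

We deduce the other sign from the symmetry $(u,z_2)\to(-u,-z_2)$ of the exponent in \eqref{weight}. Take $z_1=ir$ and $z_2=-i\theta r$ with $\theta$ close to $1$, and call $D_\mp(r)$ the left side of \eqref{maincov}. Say that a function of $r\ge1$ is \emph{Gevrey} if it has an expansion in powers of $1/r$ whose remainder at order $n$ is at most $C^{n+1}\sqrt{n!}\,r^{-n}$. Sums and bounded bilinear products of Gevrey functions are Gevrey.

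The Taylor remainder of $\log(1-x/z)$ after degree $n$ has derivative $-(x/z)^n/(z-x)$. So \eqref{poinc} shows that $D_\mp$ are Gevrey. Their coefficients are Laurent polynomials in $\theta$, and $\theta\to-\theta$ exchanges the two series.

In the integrals put $u_i=\varepsilon v_i/\theta$ with $\varepsilon=r^{-2}$. Up to a factor independent of $v$, the measure $w\,du$ becomes the homogeneous measure $\Omega_\alpha(v)\prod_{i<j}(v_i-v_j)^\beta dv$ multiplied by
\[
\Phi=\prod_{i<j}(1-u_iu_j)^{-\beta/2}\prod_i(1-u_i^2)^{-1/2}\exp\Big(-\frac{v_i+\varepsilon(1+\theta^2)v_i^2/2\theta^2}{1-u_i^2}\Big).
\]
Let $[F]$ denote the integral of $F$ against this product, and let $\hat\ell=\sum_i\log v_i$. Then
\[
[1]^2C_\mp=[1][\hat\ell J_\mp]-[\hat\ell][J_\mp].
\]
Put $|v|=\sum_iv_i$. For small $c$, the functions $\Phi$ and $J_\mp\Phi$ are holomorphic in $|\varepsilon|\le2c/|v|$ and bounded there by $Ce^{-|v|/2}$. On $\{\varepsilon|v|\le c\}$ their Taylor remainders of order $n$ are therefore at most $C(\varepsilon|v|/c)^ne^{-|v|/2}$. On the complement, the Taylor polynomials obey the same bound, and the true integrals are $O(e^{-c'/\varepsilon})$. Integrating over $v$ gives the remainder $C^{n+1}n!\,\varepsilon^n$. So all the brackets are Gevrey, with coefficients that are Laurent polynomials in $\theta$.

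The substitution $\theta\to-\theta$ fixes $\Phi$ and exchanges $J_-$ with $J_+$. Since $D_-=C_-$, the Gevrey function $\Psi=[1]^2(D_+-C_+)$ has zero expansion. Choosing $n$ proportional to $r^2$ gives $|\Psi(r)|\le Ce^{-cr^2}$. By Lemma~\ref{ints}(c) and \eqref{poinc}, $\Psi$ is holomorphic and polynomially bounded for $|r|\ge1$ in a sector of opening larger than $\pi/2$. By the Phragm\'en--Lindel\"of principle, such a function cannot decay like $e^{-cr^2}$ on the axis of the sector unless it vanishes. Thus $D_+=C_+$ on an open subset of $i\R\times i\R$, and hence everywhere.

(ii) and (iii). Dividing the two expansions in Lemma~\ref{ints}(b) gives
\[
\langle J_-\rangle=q_0+q_1\eta+q_2\eta^2+\big(4\pi\mu\,\eta+8\pi^2\mu^2\eta^2\big)\log\eta+O(|\eta|^{8/3}).
\]
By Cauchy's estimates we may differentiate this in $\delta$, in $E$, and in $\eta$ for $|\arg\eta|\le\pi/2$. We have $\cD=\partial_\alpha\langle J_-\rangle$ and $\partial_1\partial_2=\frac14(\partial_E^2+\partial_\eta^2)$. By Lemma~\ref{lyap}, for real $E$,
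\begin{equation}\label{RA}
\frac1W\partial_1\partial_2\cD(E+i\eta,E-i\eta)=\frac{\pi\rho(E)}\eta+4\pi^2\rho(E)^2\xi(E)\log\eta+q_3(E)+O(|\eta|^{2/3}).
\end{equation}
The $\eta$-derivative of the error is $O(|\eta|^{-1/3})$.

Let $f,g\in C_c^\infty(\R)$ be real. Their convolutions with the Poisson kernel of width $\varepsilon$ converge to them in $C^1(\R)$. By \eqref{poinc} and Lemma~\ref{local}(b), the limit in \eqref{defR} therefore exists and equals
\[
\lim_{\varepsilon\downarrow0}\frac1{2\pi^2W}\iint f(x)g(y)\,\Re\big[\partial_1\partial_2\cD(x+i\varepsilon,y-i\varepsilon)-\partial_1\partial_2\cD(x+i\varepsilon,y+i\varepsilon)\big]\,dx\,dy .
\]
The second term extends analytically to all real $x,y$, by Lemma~\ref{local}(c). The first extends analytically to real $x\ne y$, by Lemma~\ref{ints}(a) and Corollary~\ref{law}.

Near the diagonal we use \eqref{RA} with $E=(x+y)/2$, $\omega=x-y$ and $\eta=\varepsilon-i\omega/2$. Since $\Re(1/\eta)\to2\pi\delta(\omega)$, the pole produces $\int fg\rho$. The other terms are dominated by $C(1+|\log|\omega||)$, and they produce \eqref{mainR}. At $\varepsilon=0$ the pole has zero real part and $\Re\log\eta=\log|\omega/2|$, which gives \eqref{mott}.
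\end{proof}

\subsection{The limit of large parameters}\label{sec:limit}

Replace $\alpha$ by $\alpha+T$ and let $T\to\infty$. The outer diagonal is then close to $\sqrt T$, and $H$ describes a weakly disordered wire with $W$ channels. Let $x_1,\dots,x_W>0$ have the Laguerre density proportional to $\prod_{i<j}|x_i-x_j|^\beta\prod_ie^{-x_i/W}$, and put
\[
\cR_{\beta,W}(s)=2\Re\,\bE\sum_{i=1}^W\frac{x_i}{(x_i-\mathrm is)^3},\qquad s\ne0 .
\]

\begin{theorem}\label{weak}
Fix $\beta,W,\alpha$ and $\nu\ne0$. As $T\to\infty$, in the sense of distributions in $x\in(-2,2)$,
\[
R\Big(x\sqrt T+\frac\nu{2\sqrt T},\ x\sqrt T-\frac\nu{2\sqrt T}\Big)\longrightarrow\frac W{\pi^2}\,\cR_{\beta,W}\big(W\nu\sqrt{4-x^2}\big).
\]
For $\beta=2$, with $\zeta=-\mathrm is$ and the modified Bessel functions $I_j,K_j$,
\begin{equation}\label{bessel}
\lim_{W\to\infty}\cR_{2,W}(s)=\Re\Big[\frac2{\sqrt\zeta}\,(I_0K_1-I_1K_0)\big(2\sqrt\zeta\big)\Big].
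\end{equation}
\end{theorem}

The function \eqref{bessel} behaves like $-2\log(1/|s|)$ at zero and like $-|s|^{-3/2}/(4\sqrt2)$ at infinity. It thus joins Mott's logarithm to the Altshuler--Shklovskii power law.

\begin{proof}
The $C_+$ term of $R$ is the real part of the boundary value of a function holomorphic in $\Im x>0$. By \eqref{poinc} this function is at most $CT^{-2}(\Im x)^{-4}$. So the term tends to zero as a distribution.

For the $C_-$ term put $\lambda=T(4-x^2)/4$, $1-u_i=v_i/\lambda$ and $y=\eta\sqrt\lambda$. Up to a constant, the weight converges to
\begin{equation}\label{bures}
\prod_{i<j}\frac{|v_i-v_j|^\beta}{(v_i+v_j)^{\beta/2}}\prod_iv_i^{-1/2}e^{-v_i-y^2/v_i}.
\end{equation}
Domination follows from \eqref{dom} and the inequality $\log(1-p)\le-2p/(2-p)$. For complex $y$ we use the contour of Appendix~\ref{app} in the variable $v$. The convergence is locally uniform in $x$ and $y$, and uniform for complex $E$ with $|E-x\sqrt T|\le1$.

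We now evaluate \eqref{bures} for $y>0$. On the matrix upper half-plane, give the invariant measure the density $\exp(-y\Tr[(\Im X)^{-1}(X^*X+1)])$. Integrating out $\Re X$ shows that the eigenvalues $v_i$ of $y(\Im X)^{-1}$ have weight \eqref{bures} times a constant multiple of $y^{-dW}$. Let $Q=(X-i)(X+i)^{-1}$, and let $1+t_i$ be the eigenvalues of $(1-Q^*Q)^{-1}$. The density is then $e^{-2Wy-4y\sum t_i}$, and the radial part of the invariant measure is $\prod_{i<j}|t_i-t_j|^\beta dt$. This is the Laguerre law known for absorbing waveguides \cite{BPB}.

It follows that the mass of \eqref{bures} is a multiple of $e^{-2Wy}$, which never vanishes, and that $(4Wyt_i)_i$ has the law of $(x_i)_i$. Moreover
\[
\det\Im X=|\det(1-Q)|^{-2}\prod_i(1+t_i)^{-1}.
\]
The mean of $\log|\det(1-Q)|$ is zero, by invariance under $Q\to e^{i\theta}Q$. Hence $\bE\sum\log v_i=\bE\sum\log(y+x_i/4W)$. Replace $e^{-v_i}$ by $e^{-cv_i}$ in \eqref{bures}, rescale, and differentiate at $c=1$. This gives
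\[
\lim_{T\to\infty}\lambda C_-=\Cov\Big(\sum v_i,\sum\log v_i\Big)=W-\frac12\,\bE\sum_i\frac{4Wy}{4Wy+x_i},
\]
also for complex $y$ by analyticity. By Cauchy's estimates $\partial_E^2C_-\to0$, so
\[
\partial_1\partial_2C_-\to4W^2\,\bE\sum_i\frac{x_i}{(x_i+4Wy)^3}.
\]
At the points in the statement, $4Wy=-\mathrm iW\nu\sqrt{4-x^2}$. Now \eqref{mainR} gives the first claim.

For $\beta=2$ the mean density of the $x_i$ is $W^{-1}\sum_{j<W}\mathsf L_j(x/W)^2e^{-x/W}$, where $\mathsf L_j$ are the Laguerre polynomials. It is at most $1$, and it converges to $(\mathsf J_0^2+\mathsf J_1^2)(2\sqrt x)$, where $\mathsf J_j$ are the Bessel functions. The integral of this limit against $(x+\zeta)^{-1}$ is $2(I_0K_0+I_1K_1)(2\sqrt\zeta)$. Therefore
\[
\lim_{W\to\infty}\cR_{2,W}=-2\Re\,\partial_\zeta^2\big[\zeta\,(I_0K_0+I_1K_1)(2\sqrt\zeta)\big]=-2\Re\,\partial_\zeta\big[(I_0K_0)(2\sqrt\zeta)\big],
\]
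which is \eqref{bessel}.
\end{proof}

\section{An application to the spectral form factor}\label{sec:form}

For a real energy window $f\in C_c^\infty(\R)$, the connected form factor is
\[
\mathcal S_f(t)=\lim_{N\to\infty}\frac1N\,\bE\Big|\Tr f(H_N)e^{itH_N}-\bE\Tr f(H_N)e^{itH_N}\Big|^2 .
\]
For a Poisson spectrum it would be constant. Resonant pairs make the approach to that constant slow.

\begin{corollary}
For each ensemble in Table~\ref{tab} and each fixed $W$, as $t\to+\infty$,
\[
\mathcal S_f(t)=\int f^2\rho\,dE-\frac{2\pi}t\int f^2\rho^2\xi\,dE+o(1/t).
\]
\end{corollary}

\begin{proof}
By \eqref{defR}, $\mathcal S_f(t)=\int f^2\rho+\int e^{it\omega}\Theta(\omega)d\omega$, where
\[
\Theta(\omega)=\int f\Big(E+\frac\omega2\Big)f\Big(E-\frac\omega2\Big)R\Big(E+\frac\omega2,E-\frac\omega2\Big)dE .
\]
Let $\chi\in C_c^\infty(\R)$ equal $1$ near $0$, and put $\Gamma=2\int f^2\rho^2\xi$. By Theorem~\ref{main}(ii) and (iii), the function $\Theta(\omega)-\Gamma\chi(\omega)\log|\omega|$ is absolutely continuous and compactly supported. Its Fourier transform is therefore $o(1/t)$. The Fourier transform of $\chi(\omega)\log|\omega|$ is $-\pi/t+o(1/t)$.
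\end{proof}

Thus the localization length can be recovered from the eigenvalues alone.

\appendix
\section{The integrals $\cI[F]$}\label{app}

We prove Lemma~\ref{ints}. Put $p_i=1-u_i$, so that $0<p_1<\dots<p_W<1$, and put $s=\eta^2$. By \eqref{expo},
\[
w=w_0\,e^{Ws}\prod_ie^{-s/p_i},
\]
where $w_0$ is the weight at $\eta=0$. A complex $\delta$ changes $|w|$ only through $\Re\delta$, and a factor $\ell$ is obtained by differentiating in $\delta$.

\emph{A comparison for $\Omega_\alpha$.} Let $u_i'=u_i(1+\epsilon_i)$ with complex $|\epsilon_i|\le1/2$. Each principal minor of $O\diag(u')O^*$ equals the corresponding minor of $O\diag(u)O^*$ times $\det(1+\mathcal E)$, for some $\|\mathcal E\|\le1/2$. Hence $\Omega_\alpha$ is holomorphic in the $\epsilon_i$, and $|\Omega_\alpha(u')|\le C\Omega_\alpha(u)$. For real $\epsilon_i$ the reverse inequality also holds.

\emph{Convergence.} The function $\Omega_\alpha(u)\prod_{i<j}(u_i-u_j)^\beta$ is integrable. Indeed $\Delta_\alpha(U)dU$ is a multiple of $\prod_jT_{jj}^{2\alpha_j-1}dT$, and $T$ is bounded when $U<1$. Split the simplex according to the number $m$ of indices with $p_i<1/10$. Since $1-u_iu_j\ge\max(p_i,p_j)$, for $m\ge1$ we have
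\begin{equation}\label{dom}
|w_0|\le C\,p_1^{-1/2}\,\Upsilon,\qquad \Upsilon=\Omega_\alpha(1,\dots,1,u_{m+1},\dots,u_W)\prod_{m<i<j}(u_i-u_j)^\beta .
\end{equation}
For $m=0$ the same holds without the factor $p_1^{-1/2}$. The function $\Upsilon$ is integrable. To see this, use the comparison to move the $m$ ones into separated subintervals of $(0.95,1)$. Thus $\cI[F]$ and $Z_1$ converge.

\emph{Continuation.} Take a smooth $\chi:(0,1]\to[0,1]$ that equals $1$ near $0$, vanishes on $[1/10,1]$, and satisfies $|p\chi'(p)|\le1/10$. For $|\phi|\le\pi$, replace every $p_i$ by $p_i'=p_ie^{i\phi\chi(p_i)}$. Points whose moduli differ by less than a factor $2$ have close arguments. Hence $|p_i'+p_j'-p_i'p_j'|\ge c\max(p_i,p_j)$. The integrand therefore continues along the deformation, and \eqref{dom} persists.

The deformed integral is holomorphic for $|\arg s-\phi|<\pi/2$. Integrals with nearby $\phi$ agree by Stokes' theorem, because the faces of the simplex move inside complex hyperplanes. This proves (a).

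\emph{Expansion.} Choose $\phi$ from a finite set so that $|\arg s-\phi|\le\pi/3$, and drop the primes. Write $e^{-s/p}=1-g(p)$. On the contour, for $|s|\le1$,
\[
|g|\le C\min(1,|s/p|),\qquad |g-s/p|\le C\min(|s/p|,|s/p|^2).
\]
Let $F=1$ or $F=J_-=-\sum\log p_i$, and expand $\prod_i(1-g(p_i))$. By \eqref{dom}, the terms with at least two factors $g$ contribute $O(|s|^{3/2}|\log|s||^3)$.

For a term with the single factor $g(p_j)$, integrate $Fw_0$ over the other variables. If $j\ge2$, the result is $O(|p_j|^{2/5})$ near zero, by \eqref{dom}. For $j=1$, note that $p_1^{1/2}w_0$ differs from its limit at $p_1=0$ by at most $C|p_1/p_2|\Upsilon$. Here we use Cauchy's estimate for $\Omega_\alpha$, and we put $p_2=1$ if $W=1$. So the result for $j=1$ is
\[
Z_1p_1^{-1/2}+O(|p_1|^{2/5})\quad\text{if }F=1,\qquad (c-Z_1\log p_1)\,p_1^{-1/2}+O(|p_1|^{2/5})\quad\text{if }F=J_- .
\]
An integrable function that is $O(|p|^{2/5})$ near zero, integrated against $g$, gives a multiple of $s$ plus $O(|s|^{7/5})$. By scaling,
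\[
\int_0^\infty g(p)\,p^{-1/2}dp=2\sqrt{\pi s},\qquad \int_0^\infty g(p)\,p^{-1/2}\log p\,dp=2\sqrt{\pi s}\,(\log s+c'),
\]
and the parts with $p>1$ are entire functions of $s$. Collecting terms, with $\log s=2\log\eta$, proves (b).

\emph{The sector bound.} Put $v_i=u_i/(1-u_i)$ and $k=(1-\theta)/(1+\theta)$. At $(z_1,z_2)=(ir,-i\theta r)$ we have $\eta=(1+\theta)r/2$, and \eqref{expo} equals
\[
-\eta^2v_i\Big(1-\frac{k^2}{1+2v_i}\Big).
\]
Rotate all the $v_i$ by the same small angle $\phi$. This multiplies $u_i$, $1-u_i$, $u_i-u_j$ and $1-u_iu_j$ by $1+O(\phi)$. So $w_0$ stays dominated as before, and the rotated integral again represents the continuation. The exponent has nonpositive real part when $|2\arg r+\phi|\le\pi/2-Ck^2$. Let $\phi$ range over a fixed small interval around zero, and take $k$ small enough. This proves (c). \qed

\begin{thebibliography}{99}
\bibitem{AF} A. Altland and D. Fuchs, \emph{Spectral statistics of mesoscopic wires: crossover from Wigner--Dyson to Poisson regime}, Phys. Rev. Lett. 74 (1995).
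\bibitem{BGL} D. Bakry, I. Gentil and M. Ledoux, \emph{Analysis and Geometry of Markov Diffusion Operators}, Springer, 2014.
\bibitem{BPB} C. W. J. Beenakker, J. C. J. Paasschens and P. W. Brouwer, \emph{Probability of reflection by a random laser}, Phys. Rev. Lett. 76 (1996).
\bibitem{Dro} R. Drogin, \emph{Localization of one-dimensional random band matrices}, arXiv:2508.05802.
\bibitem{EK} L. Erd\H os and A. Knowles, \emph{The Altshuler--Shklovskii formulas for random band matrices I, II}, Comm. Math. Phys. 333 (2015) and Ann. Henri Poincar\'e 16 (2015).
\bibitem{FZ} J. Fan and G. Zou, \emph{Poisson statistics of one-dimensional random band matrices}, arXiv:2609.23389.
\bibitem{FK} J. Faraut and A. Kor\'anyi, \emph{Analysis on Symmetric Cones}, Oxford University Press, 1994.
\bibitem{Fyo} Y. V. Fyodorov, \emph{The $N$-channel white-noise Schr\"odinger operator in all three Dyson classes. I}, arXiv:2611.21067.
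\bibitem{FLD} Y. V. Fyodorov and P. Le Doussal, \emph{Exact spectral integrability of a finite-channel random Schr\"odinger operator: from fermionization of the Dyson--Riccati gas to Kontsevich integral}, arXiv:2610.27154.
\bibitem{GT} F. Gesztesy and G. Teschl, \emph{Commutation methods for Jacobi operators}, J. Differential Equations 128 (1996).
\bibitem{GDP} L. P. Gor'kov, O. N. Dorokhov and F. V. Prigara, \emph{Correlator of energy levels in a one-dimensional disordered system}, Sov. Phys. JETP 57 (1983).
\bibitem{Gra} A. Grabsch, \emph{Exact Lyapunov spectrum and localization length of the multichannel disordered Schr\"odinger equation}, arXiv:2611.34455.
\bibitem{KLM} A. Klein, O. Lenoble and P. M\"uller, \emph{On Mott's formula for the ac-conductivity in the Anderson model}, Ann. of Math. 166 (2007).
\bibitem{Maz} G. Mazzuca, \emph{On the mean density of states of some matrices related to the beta ensembles and an application to the Toda lattice}, arXiv:2008.04604.
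\bibitem{MM} G. Mazzuca and R. Memin, \emph{CLT for $\beta$-ensembles at high temperature and for integrable systems: a transfer operator approach}, arXiv:2304.10323.
\bibitem{Mic} T. Micklitz, \emph{Spectral correlations in finite-size Anderson insulators}, Phys. Rev. B 93 (2016).
\bibitem{Mott} N. F. Mott, \emph{Conduction in non-crystalline systems IV. Anderson localization in a disordered lattice}, Philos. Mag. 22 (1970).
\bibitem{NTT} F. Nakano, H. D. Trinh and K. D. Trinh, \emph{Limit theorems for moment processes of beta Dyson's Brownian motions and beta Laguerre processes}, Random Matrices Theory Appl. 12 (2023).
\bibitem{SI} U. Sivan and Y. Imry, \emph{Energy-level correlation function and ac conductivity of a finite disordered system}, Phys. Rev. B 35 (1987).
\bibitem{Spo1} H. Spohn, \emph{Ballistic space-time correlators of the classical Toda lattice}, J. Phys. A 53 (2020).
\bibitem{Spo2} H. Spohn, \emph{Collision rate ansatz for the classical Toda lattice}, Phys. Rev. E 101 (2020).
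\bibitem{YY} H.-T. Yau and J. Yin, \emph{Delocalization of one-dimensional random band matrices}, arXiv:2501.01718.
\end{thebibliography}
\end{document}
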